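\documentclass[12pt]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{{\rm d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Xe}{X_{\ee}}
\newcommand{\Se}{S_{\ee}}
\newcommand{\Me}{M_{\ee}}
\newcommand{\Mh}{\widehat{M}_{\ee}}

\title[A short proof of hybrid barrier optimality]{A Short Proof of Hybrid Barrier Optimality for an Inventory System with Two Supply Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
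This note concerns an inventory model in which stock can be bought at any time at a regular price, or at independent Poisson arrival times at a lower price. Demand is a spectrally positive L\'evy process that has an exponential moment and is not a subordinator, and the holding cost is a convex function satisfying growth and slope conditions. P\'erez, Yamazaki and Zhang proved that a certain pair of scale function equations has a solution, and that the corresponding hybrid barrier policy is optimal. We give a short proof of their theorem under the same hypotheses. The barriers are obtained from the intermediate value theorem on a connected set, and optimality follows from the tangent line inequality for the holding cost. Neither step uses scale functions, smooth fit or It\^o's formula. The scale function equations and a semi-explicit value function are then derived from standard identities for the classically reflected process.

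\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 90B05.

\section{Introduction}

A buyer whose supplier grants discounts at unpredictable moments has two decisions to make: how much to stock when a discount appears, and how far to let the stock fall before paying the full price. The decisions are linked, because larger purchases at the discount make regular orders rarer, while the option of a regular order reduces the need to stock up.

Inventory models with this feature go back to Hurter and Kaminsky \cite{HK}, and Moinzadeh \cite{Moin} treated constant demand with discounts arriving as a Poisson process. P\'erez, Yamazaki and Zhang \cite{PYZ} recently solved the problem for spectrally positive L\'evy demand and convex holding costs. The purpose of this note is to give a simpler proof of their result.

\subsection{The model}
We work in the setting of \cite{PYZ}. Orders arrive instantly and carry no fixed cost. The unit price is $K_c$ at an arbitrary time and $K_p<K_c$ at a Poisson arrival time, and an inventory level $y$ incurs cost at rate $f(y)$. A \emph{hybrid barrier policy} with levels $a<b$ reflects the inventory at $a$ by regular orders and tops it up to $b$ at every discount. Under Assumptions \ref{a:f}--\ref{a:X} below, the main result of \cite{PYZ} (Theorems 5.6 and 6.7 there) is that two explicit equations $\Gamma(a,b)=\gamma(a,b)=0$ have a solution, and that the corresponding policy minimizes the expected discounted cost over all admissible policies.

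\subsection{Contributions and method}
The proof in \cite{PYZ} computes the potential measure and the cost of every hybrid barrier policy. It then solves $\Gamma=\gamma=0$ by a case analysis of the asymptotics of $\Gamma$, and checks the smoothness, variational inequalities and transversality condition required by an It\^o-type verification lemma. Our proof needs none of these steps and uses no result of \cite{PYZ}.

Let $u(x)$ be the expected discounted integral of $f'$ along the controlled process started at $x$. As in \cite{PYZ}, we look for barriers with $u(a)=-K_c$ and $u(b)=-K_p$. The argument has three parts.
\begin{enumerate}
\item \emph{Existence.} We let the gap $d=b-a$ range over the compact interval $[0,\infty]$. The pairs $(b,d)$ with $u(b)=-K_p$ form a connected set. On this set, $u(a)+K_c$ can be evaluated exactly at $d=0$, where it is positive, and at $d=\infty$, where it is negative. Hence it vanishes in between.
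\item \emph{Optimality.} Replacing $f$ by its tangent lines along the candidate path gives a lower bound for the cost that is linear in the control. Since $u$ is monotone, the candidate minimizes this bound.
\item \emph{Formulas.} Conditioning on the first discount expresses $u$ through the resolvent of the classically reflected process. This identifies the two conditions on $u$ with $\Gamma=\gamma=0$ and gives the value function.
\end{enumerate}
Parts (1) and (2) already show that some hybrid barrier policy is optimal. They also cover the regime in which regular orders are never placed and, if $f$ is continuously differentiable, any L\'evy demand with finite moments of all orders. We do not rederive the auxiliary results of \cite{PYZ} on the cost of non-optimal barriers or on second derivatives, as the proof has no use for them.

\subsection{Literature review}
With a single supply mode and spectrally positive demand, the problem was solved by means of scale functions in \cite{Yam} for continuous ordering and in \cite{PYB} for ordering at Poisson times. Noba and Yamazaki \cite{NY1,NY2} extended both results to general L\'evy processes. They select the barrier by the one-barrier version of the condition on $u$ and verify optimality through variational inequalities; a running maximum formula for the Poissonian control also appears in \cite{NY2}. The two-barrier condition on $u$ is taken from \cite{PYZ} and from the related two-sided problem in \cite{YZ}. Its equivalence with $\Gamma=\gamma=0$, and the fact that $u$ is then the derivative of the value function, are results of \cite{PYZ} that we prove differently. Hybrid policies for a dividend problem are studied in \cite{PY}.

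Part (2) adapts a known method, the first-order conditions for monotone control problems developed by Bank and Riedel \cite{BR}, Bank \cite{Bank} and Riedel and Su \cite{RS}. It has been applied to L\'evy models with one control mode in \cite{CFS,FS,Sex}. With two modes, the difficulty is to find a policy that meets both first-order conditions at once. The argument for this in part (1), and the short derivation in part (3), are to our knowledge new.

\subsection{Outline}
Section \ref{s:setting} states the problem, and Section \ref{s:policies} gives a pathwise formula for the controlled process. Section \ref{s:selection} introduces the two forms of the barrier condition. Existence is proved in Section \ref{s:existence} and optimality in Section \ref{s:verification}. Two short resolvent computations are placed in the appendix.

\section{Problem setting}\label{s:setting}

Let $X=(X(t);t\ge0)$, with $X(0)=0$, be the negative of the cumulative demand. Let $N$ be an independent Poisson process of rate $\lambda>0$, with set of arrival times $\mathcal T=\{T(1)<T(2)<\cdots\}$, and let $\mathbb F$ be the augmented filtration of $(X,N)$. A \emph{policy} $\pi=(R_c^\pi,R_p^\pi)$ is a pair of non-decreasing, c\`adl\`ag, adapted processes that vanish at $0-$, such that $\diff R_p^\pi$ is carried by $\mathcal T$. We write $R^\pi\coloneqq R_c^\pi+R_p^\pi$. For an initial level $x\in\R$, the inventory is $Y_x^\pi\coloneqq x+X+R^\pi$.

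Fix $q>0$ and real numbers $K_c>K_p$, and put $r\coloneqq q+\lambda$. The cost of $\pi$ is
\[
v^\pi(x)\coloneqq \E\Big[\int_0^\infty e^{-qt}f(Y_x^\pi(t))\,\diff t+\int_{[0,\infty)}e^{-qt}\big(K_c\,\diff R_c^\pi(t)+K_p\,\diff R_p^\pi(t)\big)\Big].
\]
The policy is \emph{admissible} (for $x$) if $\E\int_0^\infty e^{-qt}|f(Y_x^\pi(t))|\,\diff t$ and $\E\int_{[0,\infty)}e^{-qt}\,\diff R^\pi(t)$ are finite. The \emph{value function} $v(x)$ is the infimum of $v^\pi(x)$ over admissible policies. The following assumptions hold unless stated otherwise.

\begin{assumption}\label{a:f}
The function $f:\R\to\R$ is convex and of polynomial growth, meaning that $|f(y)|\le C(1+|y|)^n$ for some $C$ and $n$.
\end{assumption}

We write $f'$ for the right derivative and $f'(\pm\infty)$ for its possibly infinite limits. Since $f(y)-f(y-1)\le f'(y)\le f(y+1)-f(y)$, the function $f'$ also has polynomial growth. Set
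\[
\tilde f(y)\coloneqq f(y)+qK_cy+\lambda(K_c-K_p)y.
\]

\begin{assumption}\label{a:slope}
{\rm(1)} $\tilde f'(-\infty)<0$. \quad {\rm(2)} $f'(\infty)>-qK_p$.
\end{assumption}

Because $\tilde f'=f'+qK_p+r(K_c-K_p)$, this assumption implies
\begin{equation}\label{e:slope}
f'(-\infty)<-qK_p<f'(\infty).
\end{equation}
It is therefore equivalent to Assumption 2.2 of \cite{PYZ}, which asks that $\inf\{y:\tilde f'(y)\ge0\}$ and $\inf\{y:f'(y)+qK_p>0\}$ both be finite.

\begin{assumption}\label{a:X}
The process $X$ is a spectrally negative L\'evy process, $-X$ is not a subordinator, and the L\'evy measure $\mu$ of $X$ satisfies $\int_{(-\infty,-1]}e^{\theta|z|}\mu(\diff z)<\infty$ for some $\theta>0$.
\end{assumption}

Let $\psi(s)\coloneqq\log\E e^{sX(1)}$ for $s\ge0$, so that $\E X(1)=\psi'(0+)$. For $p>0$, let $\Phi(p)$ be the positive root of $\psi(s)=p$, and let $\ee_p$ be an exponential time of rate $p$ independent of $(X,N)$. Put
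\[
S(t)\coloneqq\sup_{0\le s\le t}\big(X(t)-X(s)\big).
\]
We use two standard facts.
\begin{itemize}
\item[(F1)] The variable $\sup_{s\le1}|X(s)|$ has finite moments of all orders \cite[Theorems 25.3 and 25.18]{Sato}. By Minkowski's inequality, so does $\sup_{s\le\ee_p}|X(s)|$.
\item[(F2)] The variable $S(\ee_p)$ is exponential with rate $\Phi(p)$ and is independent of $X(\ee_p)-S(\ee_p)$. This is the Wiener--Hopf factorization combined with duality \cite[Chapter VI and Corollary VII.2]{Bertoin}.
\end{itemize}

\section{Hybrid barrier policies}\label{s:policies}

Let $-\infty\le a<b<\infty$. Under the policy $\pi^{a,b}=(R_c^{a,b},R_p^{a,b})$, the inventory $Y_x=Y_x^{a,b}$ starts at $x\vee a$ and is reflected at $a$, in the sense of Skorokhod, by regular orders. At each $T(i)$, a discounted order takes it from $Y_x(T(i)-)$ to $Y_x(T(i)-)\vee b$. (Almost surely, $X$ does not jump on $\mathcal T$.) If $a=-\infty$, then $R_c^{a,b}=0$. We write $v_{a,b}$ for the cost and $R^{a,b}\coloneqq R_c^{a,b}+R_p^{a,b}$. By construction,
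\begin{equation}\label{e:support}
\begin{aligned}
&Y_x\ge a\text{ on }[0,\infty), &\quad& \diff R_c^{a,b}\text{ is carried by }\{t:Y_x(t)=a\},\\
&Y_x\ge b\text{ on }\mathcal T, && \diff R_p^{a,b}\text{ is carried by }\{t:Y_x(t)=b\}.
\end{aligned}
\end{equation}

With the convention $\max\emptyset=-\infty$, the inventory is given by
\begin{equation}\label{e:path}
Y_x(t)=\max\big\{x+X(t),\ a+S(t),\ b+M(t)\big\},\qquad M(t)\coloneqq\max_{i:\,T(i)\le t}\big(X(t)-X(T(i))\big).
\end{equation}
To see this, split the supremum in $S$ and the maximum in $M$ at a time $s$. This shows that after time $s$ the right-hand side obeys the same formula, with its value at $s$ in place of $x$ and the increments of $(X,N)$ after $s$ in place of $(X,N)$. Before $T(1)$ it is Skorokhod's formula, and at $T(1)$ it is replaced by its maximum with $b$. So \eqref{e:path} follows by induction over the arrivals. The same splitting shows that $Y_x$ is a strong Markov process with respect to $\mathbb F$.

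\subsection{Expected costs}
Write $\ee=\ee_q$, and abbreviate
\[
\Xe\coloneqq X(\ee),\quad \Se\coloneqq S(\ee),\quad \Me\coloneqq M(\ee),\quad \Mh\coloneqq \Me\vee\Xe,\quad X^*\coloneqq\sup_{s\le\ee}|X(s)|.
\]
These variables do not depend on $x$, $a$ or $b$, and they satisfy
\begin{equation}\label{e:order}
-X^*\le\Xe\le\Mh\le\Se\le2X^*,\qquad |\Me|\le 2X^*\ \text{ on }\{\Me>-\infty\}.
\end{equation}
Define the marginal holding cost
\begin{equation}\label{e:u}
u_{a,b}(x)\coloneqq\E\int_0^\infty e^{-qt}f'(Y_x(t))\,\diff t=\frac1q\,\E f'\big(\max\{x+\Xe,\ a+\Se,\ b+\Me\}\big).
\end{equation}
We have $|Y_x(\ee)|\le|x|+|b|+2X^*$ and $\E\int_{[0,\infty)}e^{-qt}\,\diff R^{a,b}(t)=\E[Y_x(\ee)-x-\Xe]$. Hence, by (F1), the policy $\pi^{a,b}$ is admissible for every $x$, and $v_{a,b}$ and $u_{a,b}$ have polynomial growth. By \eqref{e:u}, the function $u_{a,b}$ is non-decreasing, and it is constant on $(-\infty,a]$.

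\begin{lemma}\label{l:laws}
\leavevmode
\begin{enumerate}
\item We have $\PP(\Me=-\infty)=q/r$. Conditionally on $\Me>-\infty$, the variable $\Me$ has the (unconditional) law of $\Mh$.
\item The variables $\Xe$, $\Se$ and $\Me$ have no atoms in $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the strong Markov property and the lack of memory of $\ee$, conditionally on $T(i)\le\ee$ the triple
\[
\big(X(T(i)+\cdot)-X(T(i)),\ N(T(i)+\cdot)-i,\ \ee-T(i)\big)
\]
has the law of $(X,N,\ee)$. The event $\{\Me>-\infty\}=\{T(1)\le\ee\}$ has probability $\lambda/r$, and on it $\Me$ is the variable $\Mh$ computed from the triple with $i=1$. This proves (1).

By (F2), $\Se$ has no atoms, and neither has the independent sum $\Xe=\Se+(\Xe-\Se)$. When $\Me$ is finite, it equals $X(\ee)-X(T(i))$ for some $i$ with $T(i)\le\ee$. Given $T(i)\le\ee$, this difference has the law of $\Xe$, so (2) follows.
\end{proof}

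\section{Selection of the barriers}\label{s:selection}

At a level where the policy buys, the price of one more unit should balance its effect on future holding costs. For real $a<b$, this is the condition
\[
\mathfrak C':\qquad u_{a,b}(a)=-K_c\quad\text{and}\quad u_{a,b}(b)=-K_p .
\]
This section translates $\mathfrak C'$ into scale functions. The proofs that $\mathfrak C'$ has a solution and implies optimality do not depend on the translation.

For $p>0$, the scale function $W^{(p)}$ vanishes on $(-\infty,0)$, is continuous and non-negative on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-p)$ for $s>\Phi(p)$. For $x\ge0$, put $\overline W^{(p)}(x)\coloneqq\int_0^xW^{(p)}(y)\,\diff y$ and $Z^{(p)}(x)\coloneqq1+p\overline W^{(p)}(x)$. For $x\ge a$, put
\[
\rho_a^{(p)}(x;h)\coloneqq\int_a^xW^{(p)}(x-y)h(y)\,\diff y .
\]
The functions in \cite[(4.5) and (3.16)]{PYZ} are
\begin{align*}
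\gamma(a,b)&\coloneqq K_p-K_c-\rho_a^{(r)}(b;\tilde f'),\\
\Gamma(a,b)&\coloneqq\int_0^\infty e^{-\Phi(q)y}\tilde f'(y+a)\,\diff y+\lambda\int_0^{b-a}e^{-\Phi(q)y}\rho_a^{(r)}(y+a;\tilde f')\,\diff y\\
&\qquad+\frac{\lambda}{\Phi(q)}e^{-\Phi(q)(b-a)}(K_p-K_c),
\end{align*}
and the barriers there are chosen to satisfy
\[
\mathfrak C:\qquad \Gamma(a,b)=\gamma(a,b)=0 .
\]
On substituting the definitions of $\tilde f$ and $\gamma$ into $\Gamma$, the terms containing $K_c-K_p$ cancel, and we get
\begin{equation}\label{e:Gamma}
\Gamma(a,b)=\int_a^\infty e^{-\Phi(q)(y-a)}g_{a,b}(y)\,\diff y,\qquad g_{a,b}(y)\coloneqq f'(y)+qK_c-\lambda\gamma(a,y)1_{\{y<b\}} .
\end{equation}

The next lemma comes from conditioning on $T(1)$. Its proof is in Appendix \ref{app:u}.

\begin{lemma}\label{l:u}
Fix real $a<b$. Write $u=u_{a,b}$, $\alpha=u(a)+K_c$, $\beta=u(b)+K_p$, $\eta=r\alpha-\lambda\beta$, and
\[
k(y)=f'(y)+qK_c+\lambda\big(u(y\vee b)-u(y)\big).
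\]
Then
\begin{align}
u(x)+K_p&=\gamma(a,x)+\alpha+\eta\,\overline W^{(r)}(x-a), && a\le x\le b,\label{e:u1}\\
u(x)+K_c&=\alpha Z^{(q)}(x-a)-\rho_a^{(q)}(x;k), && x\ge a,\label{e:u2}\\
q\alpha&=\Phi(q)\int_a^\infty e^{-\Phi(q)(y-a)}k(y)\,\diff y.\label{e:u3}
\end{align}
\end{lemma}

\begin{proposition}\label{p:equiv}
For real $a<b$, the conditions $\mathfrak C$ and $\mathfrak C'$ are equivalent. When they hold,
\begin{equation}\label{e:uformula}
u_{a,b}=\gamma(a,\cdot)-K_p\ \text{ on }[a,b],\qquad u_{a,b}=-K_c-\rho_a^{(q)}(\cdot\,;g_{a,b})\ \text{ on }[a,\infty).
\end{equation}
\end{proposition}

\begin{proof}
Assume $\mathfrak C'$, so that $\alpha=\beta=\eta=0$. Then \eqref{e:u1} is the first identity in \eqref{e:uformula}, which gives $\gamma(a,b)=0$ and $k=g_{a,b}$ on $[a,\infty)$. Now \eqref{e:u2} is the second identity, and \eqref{e:u3} and \eqref{e:Gamma} give $\Gamma(a,b)=0$.

Assume $\mathfrak C$, and write $\omega(y)=\overline W^{(r)}(y-a)\ge0$. By \eqref{e:u1} and $\gamma(a,b)=0$,
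\[
\beta-\alpha=\eta\,\omega(b),\qquad k(y)=g_{a,b}(y)+\lambda\eta\big(\omega(b)-\omega(y)\big)1_{\{y<b\}},\quad y\ge a.
\]
By \eqref{e:u3} and $\Gamma(a,b)=0$, it follows that $q\alpha=\lambda\eta c$, where
\[
c=\Phi(q)\int_a^be^{-\Phi(q)(y-a)}\big(\omega(b)-\omega(y)\big)\,\diff y\le\omega(b).
\]
Thus $\eta=q\alpha-\lambda(\beta-\alpha)=-\lambda(\omega(b)-c)\,\eta$. This forces $\eta=0$, and hence $\alpha=\beta=0$.
\end{proof}

\section{Existence of the barriers}\label{s:existence}

We parametrize the barriers by $b$ and the gap $d=b-a$, and we allow both extreme values of $d$. For $(b,d)\in\R\times[0,\infty]$, define
\begin{align*}
A(b,d)&\coloneqq\E f'\big(b+\max\{\Se-d,\ \Me\}\big)+qK_c,\\
B(b,d)&\coloneqq\E f'\big(b+\max\{\Se-d,\ \Mh\}\big)+qK_p .
\end{align*}
By \eqref{e:u} and $\Xe\le\Se$, if $0<d<\infty$ and $a=b-d$, then
\begin{equation}\label{e:AB}
A(b,d)=q\big(u_{a,b}(a)+K_c\big),\qquad B(b,d)=q\big(u_{a,b}(b)+K_p\big).
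\end{equation}

\begin{lemma}\label{l:cont}
The maps $A:\R\times[0,\infty]\to[-\infty,\infty)$ and $B:\R\times[0,\infty]\to\R$ are continuous.
\end{lemma}

\begin{proof}
Let $(b_n,d_n)\to(b,d)$. The discontinuities of $f':[-\infty,\infty)\to[-\infty,\infty)$ form a countable subset of $\R$, so the integrands converge almost surely by Lemma \ref{l:laws}(2). By \eqref{e:order} and (F1), dominated convergence applies, except to $A$ on the event $\{\Me=-\infty\}$ when $d=\infty$. That event contributes $\varphi(b_n-d_n)$, where $\varphi(a)=\E[f'(a+\Se);\Me=-\infty]$, and $\varphi(a)\to\varphi(-\infty)$ as $a\to-\infty$ by monotone convergence.
\end{proof}

\begin{lemma}\label{l:curve}
Assume \eqref{e:slope} in place of Assumption \ref{a:slope}. The set $\mathcal Z\coloneqq\{(b,d):B(b,d)=0\}$ is connected and meets $\R\times\{d\}$ for every $d\in[0,\infty]$. Moreover,
\begin{equation}\label{e:ends}
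A(b,0)=q(K_c-K_p)\ \text{ if }(b,0)\in\mathcal Z,\qquad A(b,\infty)=\frac qr\,\tilde f'(-\infty)\ \text{ if }(b,\infty)\in\mathcal Z .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:order}, we have $\E f'(b+\Xe)\le B(b,d)-qK_p\le\E f'(b+\Se)$. So, by \eqref{e:slope} and monotone convergence, there is an $L$ such that $B(b,d)<0$ for $b\le-L$ and $B(b,d)>0$ for $b\ge L$, whatever the value of $d$. Since $B$ is continuous, and non-decreasing in $b$, the set $\mathcal Z$ is compact and each section $\{b:(b,d)\in\mathcal Z\}$ is a non-empty interval.

Suppose that $\mathcal Z$ were the disjoint union of two non-empty closed sets. Each section, being connected, would lie in one of them. Their projections would then partition $[0,\infty]$ into two non-empty compact sets, which is impossible. So $\mathcal Z$ is connected.

At $d=0$, both maxima equal $\Se$, and so $A-B=q(K_c-K_p)$. If $(b,\infty)\in\mathcal Z$, then $\E f'(b+\Mh)=-qK_p$, and Lemma \ref{l:laws}(1) gives
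\[
A(b,\infty)=\E f'(b+\Me)+qK_c=\frac qr f'(-\infty)-\frac\lambda r\,qK_p+qK_c=\frac qr\,\tilde f'(-\infty).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:exist}
Under Assumptions \ref{a:f}--\ref{a:X}, there are real numbers $a^*<b^*$ that satisfy $\mathfrak C'$, and hence $\mathfrak C$.
\end{theorem}

\begin{proof}
On the connected set $\mathcal Z$, the continuous function $A$ is positive at $d=0$ and negative at $d=\infty$, by \eqref{e:ends} and Assumption \ref{a:slope}(1). It therefore vanishes at some $(b^*,d^*)\in\mathcal Z$, and necessarily $0<d^*<\infty$. Put $a^*=b^*-d^*$. Then $\mathfrak C'$ holds by \eqref{e:AB}, and $\mathfrak C$ holds by Proposition \ref{p:equiv}.
\end{proof}

\section{Verification of optimality}\label{s:verification}

A unit ordered at time $t$ raises the inventory at all later times. The next lemma says that its first-order effect on the expected holding cost is $e^{-qt}u(Y(t))$.

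\begin{lemma}\label{l:fubini}
Let $-\infty\le a<b<\infty$ with $f'(a)>-\infty$, and write $Y=Y_x^{a,b}$ and $u=u_{a,b}$. Let $R$ be non-decreasing, c\`adl\`ag and adapted, with $R(0-)=0$ and $\E\int_{[0,\infty)}e^{-qt}\,\diff R(t)<\infty$. Then
\[
\E\int_0^\infty e^{-qt}f'(Y(t))R(t)\,\diff t=\E\int_{[0,\infty)}e^{-qt}u(Y(t))\,\diff R(t)\in(-\infty,\infty].
\]
\end{lemma}

\begin{proof}
Since $q\int_0^\infty e^{-qt}R(t)\,\diff t=\int_{[0,\infty)}e^{-qt}\,\diff R(t)$, subtracting the constant $f'(a)$ from $f'$ changes both sides by the same finite amount. As $Y\ge a$, we may therefore assume that $f'(Y)\ge0$.

For $l>0$, let $\tau_l=\inf\{t\ge0:R(t)\ge l\}$. Then $\{\tau_l\le t\}=\{R(t)\ge l\}$, so $\tau_l$ is a stopping time and $R(t)=\int_0^\infty1_{\{\tau_l\le t\}}\,\diff l$. In other words, $\diff R$ is the image of Lebesgue measure on $\{l:\tau_l<\infty\}$ under $l\mapsto\tau_l$. By Tonelli's theorem and the strong Markov property, the left-hand side equals
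\[
\int_0^\infty\E\Big[\int_{\tau_l}^\infty e^{-qt}f'(Y(t))\,\diff t\Big]\diff l=\int_0^\infty\E\big[e^{-q\tau_l}u(Y(\tau_l));\ \tau_l<\infty\big]\,\diff l,
\]
which is the right-hand side.
\end{proof}

\begin{proposition}\label{p:verify}
Let $-\infty\le a<b<\infty$ and $u=u_{a,b}$. Suppose that $u(b)=-K_p$ and that either
\begin{enumerate}
\item $a$ is finite and $u(a)=-K_c$, or
\item $a=-\infty$, $f'(-\infty)>-\infty$, and $u\ge-K_c$ on $\R$.
\end{enumerate}
Then, for all $x,y\in\R$ and every policy $\pi$ admissible for $y$,
\begin{equation}\label{e:subgradient}
v^\pi(y)\ge v_{a,b}(x)+u(x)(y-x).
\end{equation}
In particular, taking $y=x$, the policy $\pi^{a,b}$ is optimal.
\end{proposition}

\begin{proof}
Write $Y=Y_x^{a,b}$, and define
\[
\ell(\pi)\coloneqq\E\int_{[0,\infty)}e^{-qt}\Big[\big(u(Y(t))+K_c\big)\,\diff R_c^\pi(t)+\big(u(Y(t))+K_p\big)\,\diff R_p^\pi(t)\Big].
\]
Since $u$ is non-decreasing, \eqref{e:support} shows that $u(Y)+K_c\ge0$ at all times and that $u(Y)+K_p\ge0$ on $\mathcal T$. Hence $\ell(\pi)\ge0$. It also shows that $\ell(\pi^{a,b})=0$. By convexity,
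\[
f(Y_y^\pi(t))\ge f(Y(t))+f'(Y(t))\big(y-x+R^\pi(t)-R^{a,b}(t)\big).
\]
Integrate against $e^{-qt}\,\diff t\,\diff\PP$. The term $f'(Y)R^\pi$ is bounded below by the integrable function $f'(a)R^\pi$, and the other terms are integrable by admissibility and the bounds of Section \ref{s:policies}. Adding the ordering costs and applying Lemma \ref{l:fubini}, we obtain
\[
v^\pi(y)-v_{a,b}(x)\ge u(x)(y-x)+\ell(\pi)-\ell(\pi^{a,b})\ge u(x)(y-x).\qedhere
\]
\end{proof}

Together with Theorem \ref{t:exist}, the following statement is the main result of \cite{PYZ}.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:f}--\ref{a:X}, let $a^*<b^*$ be any real pair satisfying $\mathfrak C$. Then $\pi^{a^*,b^*}$ is optimal among all admissible policies, that is, $v_{a^*,b^*}(x)=v(x)$ for every $x\in\R$. The function $v$ is convex and continuously differentiable, with $v'=u_{a^*,b^*}$, and
\begin{align}
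v(x)&=v(a^*)-K_c(x-a^*)-\int_{a^*}^{x\vee a^*}\overline W^{(q)}(x-y)\,g_{a^*,b^*}(y)\,\diff y,\qquad x\in\R,\label{e:v}\\
v(a^*)&=\frac1q\Big(f(a^*)-K_c\psi'(0+)+\lambda\int_{a^*}^{b^*}\gamma(a^*,y)\,\diff y\Big).\label{e:va}
\end{align}
\end{theorem}

\begin{proof}
By Proposition \ref{p:equiv}, the pair satisfies $\mathfrak C'$, so Proposition \ref{p:verify} gives optimality. Taking $\pi=\pi^{a^*,b^*}$ in \eqref{e:subgradient} shows that $u_{a^*,b^*}(x)$ is a subgradient of $v$ at every $x$. Hence $v$ is convex and $v(x)=v(a^*)+\int_{a^*}^xu_{a^*,b^*}(y)\,\diff y$. The integrand equals $-K_c$ on $(-\infty,a^*]$ and is given by \eqref{e:uformula} on $[a^*,\infty)$. It is thus continuous, and Fubini's theorem gives \eqref{e:v}. The constant \eqref{e:va} is computed in Appendix \ref{app:v}.
\end{proof}

\subsection{Role of the assumptions}
Assumption \ref{a:slope}(1) served to give the first inequality in \eqref{e:slope} and the sign of $A$ at $d=\infty$. When it fails, regular orders are not needed; compare \cite[Section 6.1]{PYZ}.

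\begin{corollary}
Suppose that Assumptions \ref{a:f}, \ref{a:slope}(2) and \ref{a:X} hold and that $\tilde f'(-\infty)\ge0$. If $f'(-\infty)<-qK_p$, then $\pi^{-\infty,b^*}$ is optimal for some $b^*\in\R$. Otherwise, it is optimal never to order.
\end{corollary}

\begin{proof}
In the first case, Lemma \ref{l:curve} provides a point $(b^*,\infty)\in\mathcal Z$. By \eqref{e:u} and \eqref{e:ends}, the function $u=u_{-\infty,b^*}$ satisfies $u(b^*)=-K_p$ and $q(u(x)+K_c)\ge A(b^*,\infty)\ge0$ for all $x$. Since $\tilde f'\ge0$, the function $f'$ is bounded below, and Proposition \ref{p:verify}(2) applies.

In the second case, $f(Y_x^\pi)\ge f(x+X)-qK_pR^\pi$. Integrating shows that $v^\pi(x)$ exceeds the cost of never ordering by at least $(K_c-K_p)\,\E\int_{[0,\infty)}e^{-qt}\,\diff R_c^\pi(t)\ge0$.
\end{proof}

If $f$ has no kinks, the restriction on the direction of the jumps can also be removed.

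\begin{corollary}
Suppose that Assumptions \ref{a:f} and \ref{a:slope} hold, that $f$ is continuously differentiable, and that $X$ is any real L\'evy process with $\E|X(1)|^n<\infty$ for all $n$. Then $\mathfrak C'$ has a real solution $a^*<b^*$, and $\pi^{a^*,b^*}$ is optimal.
\end{corollary}

\begin{proof}
Fact (F1) still holds. Apart from (F1), the solution of $\mathfrak C'$ in Section \ref{s:existence} and the proof of Proposition \ref{p:verify} use Assumption \ref{a:X} only through Lemma \ref{l:laws}(2). That statement is used only in Lemma \ref{l:cont}, to avoid the discontinuities of $f'$, and here there are none.
\end{proof}

\appendix
\section{Proofs}

Fix real $a<b$. For $x\ge a$, let $U_x(t)\coloneqq(x+X(t))\vee(a+S(t))$ be the process classically reflected at $a$, and let
\[
G_ph(x)\coloneqq\E\int_0^\infty e^{-pt}h(U_x(t))\,\diff t,\qquad p>0,
\]
be its resolvent. By (F1), $G_p$ preserves the class of measurable functions of polynomial growth on $[a,\infty)$, and the resolvent equation $\lambda G_qG_r=G_q-G_r$ holds on this class. By (F2),
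\begin{equation}\label{e:Ga}
p\,G_ph(a)=\Phi(p)\int_a^\infty e^{-\Phi(p)(y-a)}h(y)\,\diff y .
\end{equation}

The only facts about scale functions that we need are the following identities of Pistorius \cite{Pist}; see also \cite[Theorem 2.8(i), (iii)]{KKR}. If $\kappa_x$ is the first passage time of $U_a$ above $x>a$, then
\[
\E e^{-p\kappa_x}=\frac1{Z^{(p)}(x-a)},\qquad \E\int_0^{\kappa_x}e^{-pt}h(U_a(t))\,\diff t=\frac{\rho_a^{(p)}(x;h)}{Z^{(p)}(x-a)} .
\]
As there are no positive jumps, $U_a(\kappa_x)=x$. Splitting $G_ph(a)$ at $\kappa_x$ and rearranging therefore gives
\begin{equation}\label{e:Gx}
G_ph(x)=G_ph(a)\,Z^{(p)}(x-a)-\rho_a^{(p)}(x;h),\qquad x\ge a .
\end{equation}

\subsection{Proof of Lemma \ref{l:u}}\label{app:u}
For $x\ge a$, the process $Y_x$ agrees with $U_x$ before $T(1)$, and $Y_x(T(1))=U_x(T(1))\vee b$. Since $T(1)$ is exponential with rate $\lambda$ and independent of $U_x$, the strong Markov property gives
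\begin{equation}\label{e:renewal}
u=G_r\big[f'+\lambda u(\cdot\vee b)\big]\quad\text{on }[a,\infty).
\end{equation}
Put $w=u+K_c$, so that $w(a)=\alpha$. As $G_r1=1/r$, equation \eqref{e:renewal} reads $w=G_r[k+\lambda w]$. On $[a,b]$ we have $k+\lambda w=\tilde f'+\lambda\beta$, so \eqref{e:Gx} with $p=r$ gives
\[
w(x)=\alpha Z^{(r)}(x-a)-\rho_a^{(r)}(x;\tilde f')-\lambda\beta\,\overline W^{(r)}(x-a),\qquad a\le x\le b,
\]
which is \eqref{e:u1}. Next, by the resolvent equation,
\[
\lambda G_qw=(G_q-G_r)[k+\lambda w]=G_qk+\lambda G_qw-w .
\]
Thus $w=G_qk$, and \eqref{e:u2} and \eqref{e:u3} are \eqref{e:Gx} and \eqref{e:Ga} with $p=q$ and $h=k$. \qed

\subsection{Proof of (\ref{e:va})}\label{app:v}
Write $(a,b)=(a^*,b^*)$ and $u=u_{a,b}$. We have already shown that $v=v_{a,b}$ and $v'=u$. Starting from $a$, the cumulative regular order at a time $t<T(1)$ is $S(t)-X(t)$. By (F2), the expected discounted amount ordered before $T(1)$ is $\E[S(\ee_r)-X(\ee_r)]=1/\Phi(r)-\psi'(0+)/r$. Conditioning on $T(1)$ as above gives
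\[
v(a)=G_rH(a)+K_c\Big(\frac1{\Phi(r)}-\frac{\psi'(0+)}r\Big),\qquad H(y)\coloneqq f(y)+\lambda\big(K_p(b-y)^++v(y\vee b)\big).
\]
The function $H$ is locally Lipschitz. Since $u(b)=-K_p$, its derivative is $H'=f'+\lambda u(\cdot\vee b)$ almost everywhere. Integrating by parts in \eqref{e:Ga} and then using \eqref{e:renewal}, we get
\[
G_rH(a)=\frac{H(a)}r+\frac{G_rH'(a)}{\Phi(r)}=\frac{H(a)}r+\frac{u(a)}{\Phi(r)}=\frac{H(a)}r-\frac{K_c}{\Phi(r)} .
\]
Hence $rv(a)=H(a)-K_c\psi'(0+)$, that is,
\[
qv(a)=f(a)-K_c\psi'(0+)+\lambda\big(K_p(b-a)+v(b)-v(a)\big).
\]
The last bracket is $\int_a^b(u(y)+K_p)\,\diff y$, which equals $\int_a^b\gamma(a,y)\,\diff y$ by \eqref{e:uformula}. \qed

\end{document}
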